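\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\begin{frontmatter}
\title{On the domain of attraction and the rate of convergence for the maximal solution of the conjugate discrete-time algebraic Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the fixed-point iteration for a conjugate discrete-time algebraic Riccati equation that is stabilizable and has a subsolution $X$ with $R+B^H\ol{X}B>0$. Fan and Chiang proved convergence to the maximal solution from special supersolutions, and bounded the rate when that solution is stabilizing. Under the same assumptions we treat every Hermitian initial matrix for which the iteration does not break down, and we allow unimodular closed-loop eigenvalues with any Jordan structure. One rank condition is necessary and sufficient for convergence to the maximal solution. A second one decides whether the convergence is at least linear, in which case we find the exact factor, or of exact order $1/k$, in which case we find the leading term. When unimodular eigenvalues are present, almost all initial matrices give the same leading term, and for these we also determine the order of the nongeometric eigenvalues of the error and the stability margin of the iterates.
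\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

The subject of this paper is the conjugate discrete-time algebraic Riccati equation (CDARE)
\begin{equation}\label{cdare}
X=\mathcal{R}(X):=A^H\ol{X}A-A^H\ol{X}BR_X^{-1}B^H\ol{X}A+H,\qquad R_X:=R+B^H\ol{X}B,
\end{equation}
together with its fixed-point iteration (FPI)
\begin{equation}\label{fpi}
X_{k+1}=\mathcal{R}(X_k),\qquad k\geq0 .
\end{equation}
The data are $A\in\mathbb{C}^{n\times n}$, $B\in\mathbb{C}^{n\times m}$, $H\in\mathbb{H}_n$ and a nonsingular $R\in\mathbb{H}_m$, where $\mathbb{H}_\ell$ is the real space of Hermitian matrices of order $\ell$.

A bar means entrywise conjugation, $\rho(\cdot)$ is the spectral radius, and Hermitian matrices are compared in the Loewner order. For $X$ in $\dom(\mathcal{R}):=\{X\in\mathbb{H}_n\mid\det R_X\ne0\}$, put $F_X:=R_X^{-1}B^H\ol{X}A$, $T_X:=A-BF_X$ and $\widehat{T}_X:=\ol{T_X}T_X$. As in \cite{fc}, let
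\begin{gather*}
\mathbb{P}:=\{X\mid R_X>0\},\qquad
\mathbb{T}:=\{X\mid\rho(\widehat{T}_X)<1\},\qquad
\mathcal{R}_\le:=\{X\mid X\le\mathcal{R}(X)\},\\
\mathcal{S}_\ge:=\bigcup_{X'\in\mathbb{T}}\{X\in\mathbb{H}_n\mid X-T_{X'}^H\ol{X}T_{X'}\ge H+F_{X'}^HRF_{X'}\}.
\end{gather*}
We call $X_0\in\mathbb{H}_n$ \emph{admissible} if the FPI does not break down, that is, if every $R_{X_k}$ is nonsingular.

Equation \eqref{cdare} governs linear quadratic regulation of the antilinear system $x_{k+1}=A\ol{x_k}+B\ol{u_k}$; see \cite{wz}. Our starting point is the following theorem of Fan and Chiang.

\begin{Theorem}[{\cite[Theorem 3.1]{fc}}]\label{thmFC}
Assume that
\begin{equation}\label{ma}
\mathbb{T}\ne\emptyset\quad\text{and}\quad\mathcal{R}_\le\cap\mathbb{P}\ne\emptyset .
\end{equation}
Then $\mathcal{R}_\le\cap\mathbb{P}$ has a greatest element $X_M$, which solves \eqref{cdare} and satisfies $\rho(\widehat{T}_{X_M})\le1$. Every $X_0\in\mathcal{S}_\ge$ is admissible, and its iterates $X_k$, $k\ge0$, lie in $\mathbb{T}\cap\mathbb{P}$ and decrease to $X_M$. If $X_M\in\mathbb{T}$, they satisfy $\limsup_k\|X_k-X_M\|^{1/k}\le\rho(\widehat{T}_{X_M})$.
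\end{Theorem}

This theorem does not cover initial matrices outside $\mathcal{S}_\ge$, and it gives no rate in the \emph{critical case} $\rho(\widehat{T}_{X_M})=1$, which is examined in \cite{fc} only for $n=1$. Chiang and Fan \cite{cf} later showed that the first assumption in \eqref{ma} amounts to stabilizability when the second holds, and they accelerated the FPI. Chiang \cite{c} constructed other extremal solutions. Both papers keep $\mathcal{S}_\ge$ as the region of convergence to $X_M$.

More is known for Riccati equations without conjugation. Sufficient conditions for convergence to an almost stabilizing solution appear in \cite{sgg,ng,pk}, and a necessary and sufficient condition for positive semidefinite data in continuous time appears in \cite{cw}. Indefinite initial matrices are treated in \cite[Chapter 14]{ksh} when a stabilizing solution exists. Phase portraits are given in \cite{sh} under genericity assumptions, and in \cite{blz,z} for the fast filtering recursion of a scalar process. The work closest to ours is that of Kuo, Lin and Shieh \cite{kls}. They use the Hamiltonian Jordan form to obtain the asymptotics of Riccati flows, including $O(1/t)$ estimates, under nonsingularity conditions on the initial data.

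Assuming only \eqref{ma}, we settle both questions for all admissible initial matrices. Theorem~\ref{thm3p1} contains the following results.
\begin{itemize}
\item The FPI converges to $X_M$ if and only if an explicit matrix, affine in $X_0$, has full column rank. In the critical case this matrix has more rows than columns.
\item A sequence converging to $X_M$ does so either at least linearly, with an explicit factor, or with exact order $1/k$ and an explicit leading term. A second rank condition separates the two cases.
\item In the critical case, $X_k=X_M+L/k+O(k^{-2})$ with one and the same $L\ne0$ for almost every $X_0$, for every $X_0\in\mathcal{S}_\ge$, and for every $X_0$ strictly above an element of $\mathcal{R}_\le\cap\mathbb{P}$. For these $X_0$ we also find the asymptotics of $\rho(\widehat{T}_{X_k})$.
\end{itemize}
For real data and real $X_0$, \eqref{fpi} is the ordinary Riccati recursion. To our knowledge, the criterion and the classification of rates in the critical case are new there as well.

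Section~\ref{sec2} develops the formulas for the error. The main theorem is stated and proved in Section~\ref{sec3} and illustrated in Section~\ref{sec4}. Section~\ref{sec5} closes the paper.

\section{Preliminaries}\label{sec2}

From now on \eqref{ma} is assumed. Constants in $O(\cdot)$ may depend on the initial matrix. The symbol $O(\theta^k)$ refers to some $\theta\in(0,1)$ that may change from line to line, so it absorbs polynomial factors. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for large $k$, and we abbreviate $(M^k)^H$ to $M^{kH}$. Put
\[
T:=T_{X_M},\quad G:=BR_{X_M}^{-1}B^H\ge0,\quad M:=\ol{T}T,\quad K:=\ol{G}+\ol{T}G\ol{T}^H,\quad W_k:=\sum_{j=0}^{k-1}M^jKM^{jH}.
\]

For Hermitian $C$ and $E$ with $I+CE$ nonsingular, define the Hermitian matrix
\[
\phi_C(E):=E(I+CE)^{-1}=(I+EC)^{-1}E .
\]
Multiplying out gives
\begin{subequations}
\begin{align}
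\phi_{C'}(\phi_C(E))&=\phi_{C+C'}(E),\label{ra}\\
\phi_C(Q^HEQ)&=Q^H\phi_{QCQ^H}(E)Q,\label{rb}\\
\phi_C(E)-\phi_C(E')&=(I+EC)^{-1}(E-E')(I+CE')^{-1}.\label{rc}
\end{align}
\end{subequations}
In \eqref{rb}, where $Q$ may be rectangular, each side exists if the other does. The same is true of \eqref{ra} once $\phi_C(E)$ exists, because $I+(C+C')E=(I+C'\phi_C(E))(I+CE)$.

The first lemma is the conjugate version of classical identities; cf.\ \cite[Chapter 14]{ksh}. Removing the conjugation by taking two steps at a time is a device also used in \cite{cf}.

\begin{Lemma}\label{lem1}
Let $X\in\mathbb{H}_n$ and $E:=X-X_M$.
\begin{enumerate}
\item[(i)] $X\in\dom(\mathcal{R})$ if and only if $I+G\ol{E}$ is nonsingular, and then
\begin{equation}\label{step}
\mathcal{R}(X)-X_M=T^H\phi_G(\ol{E})T,\qquad T_X=(I+G\ol{E})^{-1}T .
\end{equation}
\item[(ii)] $X_0=X$ is admissible if and only if $I+W_kE$ and $I+(W_k+M^k\ol{G}M^{kH})E$ are nonsingular for all $k\ge0$. In that case
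\begin{equation}\label{closed}
X_{2k}-X_M=\Delta_k(E):=M^{kH}\phi_{W_k}(E)M^k .
\end{equation}
\item[(iii)] If $X\ge X_{\mathbb{P}}$ for some $X_{\mathbb{P}}\in\mathcal{R}_\le\cap\mathbb{P}$, then $X$ is admissible.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) We have $\det R_X=\det R_{X_M}\det(I+G\ol{E})$. The matrix $\mathcal{R}(X)$ is the Schur complement of $R_X$ in
\begin{equation}\label{block}
(H\oplus R)+\bb A&B\eb^H\ol{X}\bb A&B\eb .
\end{equation}
Congruence with $\left[\begin{smallmatrix}I&0\\-F_{X_M}&I\end{smallmatrix}\right]$ preserves this Schur complement and turns \eqref{block} into $(X_M\oplus R_{X_M})+[T\ \,B]^H\ol{E}\,[T\ \,B]$. The $(2,1)$ block gives $R_X(F_X-F_{X_M})=B^H\ol{E}T$. Both formulas now follow from $I-BR_X^{-1}B^H\ol{E}=(I+G\ol{E})^{-1}$.

(ii) Let $E_j:=X_j-X_M$. By (i), $X_{j+1}$ exists exactly when $\phi_{\ol{G}}(E_j)$ does, and $\ol{E_{j+1}}=\ol{T}^H\phi_{\ol{G}}(E_j)\ol{T}$. By \eqref{ra} and \eqref{rb}, $X_{j+2}$ then exists exactly when $\phi_K(E_j)$ does, and $E_{j+2}=M^H\phi_K(E_j)M$. The same rules give $\phi_C(\Delta_k(E))=M^{kH}\phi_{W_k+M^kCM^{kH}}(E)M^k$. Take $C=\ol{G}$ and $C=K$, and use induction on $k$.

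(iii) For $X\in\mathbb{P}$, the number $x^H\mathcal{R}(X)x$ is the minimum of the quadratic form \eqref{block} over vectors with first block $x$. Hence $X\ge X_{\mathbb{P}}$ implies $X\in\mathbb{P}$ and $\mathcal{R}(X)\ge\mathcal{R}(X_{\mathbb{P}})\ge X_{\mathbb{P}}$, and the argument can be repeated.
\end{proof}

Let $P_\lambda$ be the spectral projector of $M$ for the eigenvalue $\lambda$, and set
\[
P:=\sum_{|\lambda|=1}P_\lambda,\quad \nu:=\rank P,\quad \mathcal{U}:=\Ran P,\quad \mathcal{U}_*:=\Ran P^H,\quad \mathcal{V}:=\Ker P^H=\mathcal{U}^\perp .
\]
The critical case is the case $\nu>0$. There $W_k$ diverges, and we use its convergent part
\begin{equation}\label{W}
W:=\sum_{j=0}^\infty M^j(K-PKP^H)M^{jH}.
\end{equation}
This series converges geometrically, since $K-PKP^H=(I-P)K+PK(I-P)^H$, $M^j(I-P)=O(\theta^j)$, and $M^j$ grows at most polynomially. Splitting off its tail yields
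\begin{equation}\label{split}
W_k=W+PW_kP^H-M^kWM^{kH},\qquad M^kWM^{kH}=O(\theta^k).
\end{equation}

\begin{Lemma}\label{lem2}
\begin{enumerate}
\item[(i)] If $y$ is an eigenvector of $M^H$ for a unimodular eigenvalue, then $y^HKy>0$.
\item[(ii)] There is $\delta>0$ such that $p^HWp\ge\delta\|Wp\|^2$ for all $p\in\mathcal{V}$. Moreover, $W_kp\to Wp$ for such $p$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) If $y^HKy=0$, then $y^H\ol{B}=0$ and $y^H\ol{T}B=0$. Take $X\in\mathbb{T}$. As $T_X=T+B(F_{X_M}-F_X)$, we get $y^H\widehat{T}_X=y^H\ol{T}T_X=y^HM$. Thus $\widehat{T}_X$ has a unimodular eigenvalue, a contradiction.

(ii) The limit follows from \eqref{split}, so $p^HW_kp$ increases to $p^HWp\ge0$. If $p^HWp=0$, then $W_kp=0$ for all $k$, and so $Wp=0$. The seminorm $\|Wp\|$ therefore vanishes wherever the seminorm $(p^HWp)^{1/2}$ does. Since $\mathcal{V}$ has finite dimension, $\delta$ exists.
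\end{proof}

Next we describe the growth of $W_k$ on an arbitrary subspace of $\mathcal{U}_*$. Define
\[
S:=\sum_{|\lambda|=1}\lambda P_\lambda,\qquad
N:=\sum_{|\lambda|=1}\log\bigl(I+(\ol{\lambda}M-I)P_\lambda\bigr),\qquad
K_0:=\sum_{|\lambda|=1}P_\lambda KP_\lambda^H .
\]
The matrix $N$ is nilpotent and commutes with every $P_\lambda$, and $M^{jH}y=S^{jH}e^{jN^H}y$ for $y\in\mathcal{U}_*$. The \emph{degree} of a nonzero $y\in\mathcal{U}_*$ is the largest $s$ with $N^{sH}y\ne0$, and $N^{sH}y/s!$ is then its \emph{leading vector}. A basis of a subspace $\mathcal{Y}\subseteq\mathcal{U}_*$ is \emph{graded} if its members of any one degree have linearly independent leading vectors. Such a basis is obtained by extending bases along the subspaces $\mathcal{Y}\cap\Ker N^{sH}$, $s=1,2,\ldots$.

For a graded basis $Y=[y_1\ \cdots\ y_r]$ with degrees $s_i$ and leading vectors $Z=[z_1\ \cdots\ z_r]$, put
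\[
D_k:=\diag(k^{s_1},\ldots,k^{s_r}),\qquad \Gamma:=\left[\frac{z_i^HK_0z_l}{s_i+s_l+1}\right]_{i,l=1}^r .
\]
The scaling in the next lemma is the usual one in polynomial and trigonometric regression \cite{gr}.

\begin{Lemma}\label{lem3}
If $\mathcal{Y}\ne\{0\}$, then $\Gamma>0$ and
\[
Y^HW_kY=kD_k\bigl(\Gamma+O(1/k)\bigr)D_k,\qquad M^{kH}YD_k^{-1}=S^{kH}Z+O(1/k).
\]
In particular, $y^HW_ky\to\infty$ for every nonzero $y\in\mathcal{U}_*$.
\end{Lemma}

\begin{proof}
The vector $e^{jN^H}y_i$ is a polynomial in $j$ with leading term $j^{s_i}z_i$, and the powers of $S$ are bounded. This gives the second formula. Furthermore,
\[
y_i^HW_ky_l=\sum_{|\lambda|=|\mu|=1}\ \sum_{j=0}^{k-1}(\lambda\ol{\mu})^j\,(e^{jN^H}y_i)^HP_\lambda KP_\mu^H(e^{jN^H}y_l).
\]
The inner sums with $\lambda\ne\mu$ are $O(k^{s_i+s_l})$ by summation by parts. Those with $\lambda=\mu$ add up to $k^{s_i+s_l+1}\Gamma_{il}+O(k^{s_i+s_l})$. This gives the first formula.

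For $c\ne0$ we have $c^H\Gamma c=\int_0^1g(t)^HK_0g(t)\,dt$, where $g(t):=\sum_ic_it^{s_i}z_i$. The polynomial $g$ is nonzero because the basis is graded. Its values lie in $\mathcal{U}_*\cap\Ker N^H$, the sum of the unimodular eigenspaces of $M^H$, on which $K_0$ is positive definite by Lemma~\ref{lem2}(i). Hence $\Gamma>0$.
\end{proof}

We write $L_{\mathcal{Y}}:=Z\Gamma^{-1}Z^H$, and $L_{\{0\}}:=0$. Thus $L_{\mathcal{Y}}\ge0$, and $L_{\mathcal{Y}}\neq0$ unless $\mathcal{Y}=\{0\}$.

We now attach two integers to an initial matrix. Let the columns of $U$ and $V$ be bases of $\mathcal{U}$ and $\mathcal{V}$. For $X=X_M+E\in\mathbb{H}_n$, define
\begin{equation}\label{kappa}
\Omega(X):=\bb (I+EW)V& EU\eb\in\mathbb{C}^{n\times n},\qquad \kappa(X):=n-\nu-\rank\bigl((I+EW)V\bigr).
\end{equation}
When $\kappa(X)=0$, define also
\[
r(X):=\rank\Omega(X)-(n-\nu),\quad \mathcal{N}:=\{v\in\mathcal{U}\mid Ev\in(I+EW)\mathcal{V}\},\quad \mathcal{Y}(X):=\mathcal{U}_*\cap\mathcal{N}^\perp .
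\]
In this case $\dim\Ker\Omega(X)=\dim\mathcal{N}$ and $\mathcal{Y}(X)=(\Ker P\oplus\mathcal{N})^\perp$, so $\dim\mathcal{Y}(X)=r(X)$. Note that $\Omega(X)$ is nonsingular exactly when $\kappa(X)=0$ and $r(X)=\nu$.

The following reduction is the main step. It requires neither $E$ nor $I+WE$ to be nonsingular.

\begin{Lemma}\label{lem4}
Let $X=X_M+E$ satisfy $\kappa(X)=0$, and let $Y$ be a graded basis of $\mathcal{Y}=\mathcal{Y}(X)$. Then $\Delta_k(E)$ exists for large $k$, and there is a constant Hermitian matrix $\Xi$ such that
\begin{subequations}
\begin{align}
\Delta_k(E)&=M^{kH}Y(\Xi+Y^HW_kY)^{-1}Y^HM^k+O(\theta^k)\label{red1}\\
&=k^{-1}S^{kH}L_{\mathcal{Y}}S^k+O(k^{-2}).\label{red2}
\end{align}
\end{subequations}
If $\mathcal{Y}=\{0\}$, the first term in \eqref{red1} is zero.
\end{Lemma}

\begin{proof}
We first show that the polynomial $t\mapsto\det(I+E(W+tPP^H))$ does not vanish at $t=\mathrm{i}$. Suppose that $p=E\xi$ with $\xi=-(W+\mathrm{i}PP^H)p$. Then
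\[
\xi^HE\xi=p^H\xi=-p^HWp-\mathrm{i}\|P^Hp\|^2
\]
is real. Hence $p\in\mathcal{V}$ and $(I+EW)p=0$, and $\kappa(X)=0$ gives $p=0$. So the polynomial is nonzero, and we may fix a \emph{real} $t$ for which $\Phi:=\phi_{W+tPP^H}(E)$ exists. Any such $t$ will do in what follows.

For $v\in\mathcal{U}$, the vector $p=\Phi v$ is the unique solution of $(I+EW+tEPP^H)p=Ev$. It lies in $\mathcal{V}$ if and only if $Ev\in(I+EW)\mathcal{V}$. Therefore $\Ker(P^H\Phi P)=\Ker P\oplus\mathcal{N}$, the range of $P^H\Phi P$ is $\mathcal{Y}$, and
\[
P^H\Phi P=YJ^{-1}Y^H
\]
for some nonsingular Hermitian $J$. Put $\Xi:=J-tY^HY$ and $C_k:=P(W_k-tI)P^H$. Then
\[
\det(I+C_k\Phi)=\det\bigl(I+(W_k-tI)YJ^{-1}Y^H\bigr)=\det(\Xi+Y^HW_kY)/\det J ,
\]
where the value is $1$ if $\mathcal{Y}=\{0\}$. By Lemma~\ref{lem3}, this determinant is bounded away from zero for large $k$. By Cramer's rule, $\Phi_k:=\phi_{C_k}(\Phi)$ exists for large $k$ and grows at most polynomially. Two applications of \eqref{rb} give
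\[
P^H\Phi_kP=\phi_{W_k-tI}(YJ^{-1}Y^H)=Y(\Xi+Y^HW_kY)^{-1}Y^H .
\]

By \eqref{split}, $W_k=(W+tPP^H)+C_k-M^kWM^{kH}$. Since $M^kWM^{kH}\Phi_k=O(\theta^k)$, rule \eqref{ra} shows that, for large $k$,
\begin{equation}\label{exact}
\phi_{W_k}(E)=\phi_{-M^kWM^{kH}}(\Phi_k)=\Phi_k+O(\theta^k).
\end{equation}
Together with $M^k=PM^k+O(\theta^k)$, this proves \eqref{red1}. Finally, $\Xi+Y^HW_kY=kD_k(\Gamma+O(1/k))D_k$, so \eqref{red2} follows from Lemma~\ref{lem3}.
\end{proof}

\section{Convergence to the maximal solution of the CDARE}\label{sec3}

The statement of the main theorem uses normalized Jordan chains. Let $M$ have $q$ Jordan blocks with unimodular eigenvalues $\lambda_1,\ldots,\lambda_q$, of sizes $d_1,\ldots,d_q$. There is a basis $\{y_{a,s}\mid1\le a\le q,\ 0\le s<d_a\}$ of $\mathcal{U}_*$ such that, with $w_a:=y_{a,0}$,
\begin{equation}\label{chains}
y_{a,s}\in\Ran P_{\lambda_a}^H,\qquad N^Hy_{a,s}=s\,y_{a,s-1},\qquad [w_a^HK_0w_b]_{a,b=1}^q=I .
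\end{equation}
To obtain it, order the Jordan chains of $N^H$ in each $\Ran P_\lambda^H$ by decreasing length and orthonormalize their eigenvectors with respect to $K$, as Lemma~\ref{lem2}(i) permits. Each Gram--Schmidt step rescales a chain or subtracts from it a multiple of an initial segment of a chain at least as long, so we retain a Jordan basis. Then multiply the $s$th member of each chain by $s!$. Define
\begin{equation}\label{L}
L:=2\sum_{a=1}^qd_a^2\,w_aw_a^H,\qquad
\chi_d(z):=\sum_{i=0}^d\frac{d\,(d+i-1)!}{i!\,(d-i)!}\,z^{d-i}.
\end{equation}
Up to a constant factor, $\chi_d(-z)$ is the denominator of the $(d-1,d)$ Pad\'e approximant of $e^z$.

\begin{Theorem}\label{thm3p1}
Assume \eqref{ma}. Let $X_0\in\mathbb{H}_n$ be admissible, and put $E_k:=X_k-X_M$ and $\kappa:=\kappa(X_0)$. If $\kappa=0$, put also $r:=r(X_0)$ and $\mathcal{Y}:=\mathcal{Y}(X_0)$.
\begin{enumerate}
\item[(i)] $X_k\to X_M$ if and only if $\kappa=0$. More precisely, the $\kappa$ smallest eigenvalues of $E_k$ are at most $-\delta$ for all $k$, with $\delta$ from Lemma~\ref{lem2}, and the other $n-\kappa$ are $O(1/k)$.

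\item[(ii)] If $\kappa=r=0$, then $\Phi:=E_0(I+WE_0)^{-1}$ exists and, with $\max\emptyset:=0$,
\[
\lim_{k\to\infty}\|E_k\|^{1/k}=\max\bigl\{|\lambda\mu|^{1/2}\bigm| P_\lambda^H\Phi P_\mu\ne0\bigr\}<1 .
\]

\item[(iii)] If $\kappa=0$ and $r>0$, then $\|E_k\|\asymp1/k$ and
\[
E_{2k}=k^{-1}S^{kH}L_{\mathcal{Y}}S^k+O(k^{-2}),\qquad E_{2k+1}=T^H\ol{E_{2k}}\,T+O(k^{-2}).
\]

\item[(iv)] If $\nu>0$ and $\Omega(X_0)$ is nonsingular, then
\[
X_k=X_M+L/k+O(k^{-2}).
\]
The $\nu$ largest eigenvalues of $E_k$ are $\asymp k^{-(2s+1)}$, one for each pair $(a,s)$ with $0\le s<d_a$, and the others are $O(\theta^k)$. The $\nu$ eigenvalues of $\widehat{T}_{X_k}$ that approach the unit circle are
\[
\lambda_a(1+2z/k)+o(1/k),\qquad 1\le a\le q,
\]
where $z$ runs over the zeros of $\chi_{d_a}$. These zeros have negative real parts. Hence $X_k\in\mathbb{T}\cap\mathbb{P}$ for large $k$, and $\rho(\widehat{T}_{X_k})=1-2\gamma/k+o(1/k)$, where $-\gamma<0$ is the largest of these real parts.
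\end{enumerate}
In addition, the following holds without assuming admissibility.
\begin{enumerate}
\item[(v)] $X_0$ is admissible and $\Omega(X_0)$ is nonsingular whenever $X_0\in\mathcal{S}_\ge$, whenever $X_0>X_{\mathbb{P}}$ for some $X_{\mathbb{P}}\in\mathcal{R}_\le\cap\mathbb{P}$, and for Lebesgue almost every $X_0\in\mathbb{H}_n$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Write $E:=E_0$.

\medskip\noindent(i) We begin with even indices. The space $\mathcal{K}:=\{p\in\mathcal{V}\mid(I+EW)p=0\}$ has dimension $\kappa$. For $p\in\mathcal{K}$, put $y:=M^{kH}p\in\mathcal{V}$ and $x:=Wy$. By \eqref{split}, $(I+EW_k)p=-EM^kx$. Thus
\[
p=-\phi_{W_k}(E)M^kx\qquad\text{and}\qquad y=-E_{2k}x .
\]
So the map $p\mapsto x$ is injective, and $x^HE_{2k}x=-y^HWy\le-\delta\|x\|^2$. By the minimax principle, $E_{2k}$ has at least $\kappa$ eigenvalues that are at most $-\delta$.

Let $\Pi$ be the orthogonal projector onto $\mathcal{K}$ and let $E':=E+\Pi$. We claim that $\kappa(X_M+E')=0$. First, $W$ is positive definite on $\mathcal{K}$: if $g\in\mathcal{K}$ and $g^HWg=0$, then $Wg=0$ by Lemma~\ref{lem2}, and $g=-EWg=0$. Now let $p\in\mathcal{V}$ satisfy $(I+E'W)p=0$, and put $g:=\Pi Wp=-(I+EW)p$. Since $g\in\mathcal{K}$,
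\[
g^HWg=-g^HW(I+EW)p=-\bigl((I+EW)g\bigr)^HWp=0 .
\]
Hence $g=0$ and $p\in\mathcal{K}$. Then $p^HWp=p^Hg=0$, so $p=0$, as claimed.

By Lemma~\ref{lem4}, $\Delta_k(E')=O(1/k)$. By \eqref{rc}, $E_{2k}-\Delta_k(E')$ has rank at most $\kappa$. So all but $\kappa$ singular values of $E_{2k}$ are $O(1/k)$, which proves the assertion for even indices.

By \eqref{step} and \eqref{rc}, $E_{2k+1}$ differs from $T^H\phi_G(\ol{\Delta_k(E')})T=O(1/k)$ by a matrix of rank at most $\kappa$. The even case, applied to the initial matrix $X_1$, now gives $\kappa(X_1)\le\kappa(X_0)$. Likewise $\kappa(X_2)\le\kappa(X_1)$. The even case also gives $\kappa(X_2)=\kappa(X_0)$, because the two even subsequences differ only by a shift. Therefore $\kappa(X_1)=\kappa$, and the assertion holds for odd indices too.

When $\kappa=0$, it follows from \eqref{step} that, for some $c>0$ and all large $k$,
\begin{equation}\label{lin}
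E_{k+1}=T^H\ol{E_k}\,T+O(\|E_k\|^2),\qquad c^{-1}\|E_{2k+2}\|\le\|E_{2k+1}\|\le c\|E_{2k}\| .
\end{equation}

\medskip\noindent(ii) We use the notation of the proof of Lemma~\ref{lem4}. As $r=0$, we have $P^H\Phi P=0$, so $\det(I-tPP^H\Phi)=1$. By \eqref{ra}, $\phi_W(E)$ exists. We may therefore take $t=0$, so that $\Phi=\phi_W(E)$, and again $P^H\Phi P=0$. It follows that $(C_k\Phi)^2=0$ and
\[
\Phi_k=\Phi-\Phi PW_kP^H\Phi,\qquad \Theta_k:=M^{kH}\Phi M^k=O(\theta^k).
\]
The negative powers of $M|_{\mathcal{U}}$ grow at most polynomially, so $\|M^{kH}\Phi P\|$ is bounded by a polynomial in $k$ times $\|\Theta_k\|$. Thus $M^{kH}\Phi_kM^k=\Theta_k+o(\|\Theta_k\|)$. By \eqref{exact} and \eqref{rb},
\[
E_{2k}=\phi_{-W}(M^{kH}\Phi_kM^k)=\Theta_k+o(\|\Theta_k\|).
\]
The spaces $P_\lambda^H\mathbb{C}^{n\times n}P_\mu$ form a direct decomposition of $\mathbb{C}^{n\times n}$. Each is invariant under $Q\mapsto M^HQM$, and this map has there the single eigenvalue $\ol{\lambda}\mu$. Consequently $\|\Theta_k\|^{1/k}$ tends to the largest $|\lambda\mu|$ with $P_\lambda^H\Phi P_\mu\ne0$. This number is less than $1$ because $P^H\Phi P=0$. The odd indices follow from \eqref{lin}.

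\medskip\noindent(iii) The expansions follow from \eqref{red2} and \eqref{lin}. The range of $L_{\mathcal{Y}}\ne0$ lies in $\mathcal{U}_*$, where the positive and negative powers of $S^H$ are bounded. Hence $\|S^{kH}L_{\mathcal{Y}}S^k\|\asymp1$, and \eqref{lin} gives $\|E_k\|\asymp1/k$.

\medskip\noindent(iv) Here $\mathcal{Y}=\mathcal{U}_*$, and we take for $Y$ the graded basis \eqref{chains}. The vector $y_{a,s}$ has degree $s$ and leading vector $w_a$, so $\Gamma$ is the direct sum of the Hilbert matrices of orders $d_a$. Identify $\mathbb{C}^{d}$ with the polynomials of degree less than $d$ through $e_s\leftrightarrow t^s$, $0\le s<d$, and let $\partial_d$ be the matrix of differentiation. Put
\[
\partial:=\bigoplus_a\partial_{d_a},\qquad\Lambda:=\bigoplus_a\lambda_aI_{d_a},\qquad\Psi:=e^{\partial}\Gamma^{-1}e^{\partial^T}=:\bigoplus_a\Psi_{d_a}.
\]

\emph{A scaled expansion.} We have $M^HY=Y\ol{\Lambda}e^{\partial}$ and $D_h\partial D_h^{-1}=\partial/h$ for $h>0$. Hence $M^{hH}YD_h^{-1}=YD_h^{-1}\ol{\Lambda}^he^{\partial}$ for positive integers $h$. Since $\Lambda$ is unitary and commutes with $\Psi$, \eqref{red1} and Lemma~\ref{lem3} give, for even $k$,
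\begin{equation}\label{scaled}
E_k=h^{-1}YD_h^{-1}\bigl(\Psi+O(1/h)\bigr)D_h^{-1}Y^H+O(\theta^k),\qquad h:=k/2 .
\end{equation}
The first term lies between two positive constant multiples of $h^{-1}YD_h^{-2}Y^H$. The nonzero eigenvalues of this matrix are those of $h^{-1}D_h^{-1}Y^HYD_h^{-1}$, and so they are comparable to the diagonal entries of $h^{-1}D_h^{-2}$. With Weyl's inequality, this gives the stated orders of the eigenvalues of $E_k$ for even $k$.

We know that $\kappa(X_1)=0$. If $r(X_1)<\nu$, then by \eqref{red1} the odd errors would be within $O(\theta^k)$ of matrices of rank less than $\nu$. By \eqref{step} the same would hold for the even errors, contrary to what was just proved. Thus $r(X_1)=\nu$, and \eqref{scaled} holds for odd $k$ with $h=(k-1)/2$. A bounded change of $h$ is absorbed by the term $O(1/h)$. So \eqref{scaled} and the orders of the eigenvalues hold for all $k$.

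\emph{The leading term.} Since $e^{-\partial_d}$ maps $f(t)$ to $f(t-1)$, we have $f^H\Psi_d^{-1}g=\int_{-1}^0\ol{f}g\,dt$. The polynomial $\psi:=\Psi_de_0$ therefore satisfies $\int_{-1}^0\ol{f}\psi\,dt=\ol{f(0)}$ for all $f$ of degree less than $d$. The shifted Legendre polynomials $\pi_l(t)=\sum_{i=0}^l\frac{(l+i)!}{(i!)^2(l-i)!}t^i$ are orthogonal on $[-1,0]$, with squared norm $1/(2l+1)$ and $\pi_l(0)=1$. Hence $\psi=\sum_{l<d}(2l+1)\pi_l$, and induction on $d$ gives
\begin{equation}\label{psi}
\psi^{(i)}(0)=\sum_{l=i}^{d-1}\frac{(2l+1)(l+i)!}{i!\,(l-i)!}=\frac{d\,(d+i)!}{(i+1)!\,(d-1-i)!},\qquad0\le i<d .
\end{equation}
In particular, $e_0^T\Psi_de_0=\psi(0)=d^2$. The columns of $YD_h^{-1}$ with $s\ge1$ are $O(1/h)$, so \eqref{scaled} yields $E_k=L/k+O(k^{-2})$.

\emph{The closed-loop eigenvalues.} By \eqref{step}, $\widehat{T}_{X_k}=(I+\ol{G}E_k)^{-1}\ol{T}(I+G\ol{E_k})^{-1}T$. Substituting $\ol{E_k}=\ol{T}^H\phi_{\ol{G}}(E_{k-1})\ol{T}$, we obtain
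\begin{align*}
\widehat{T}_{X_k}&=(I+\ol{G}E_k)^{-1}\bigl(I+\ol{T}G\ol{T}^H\phi_{\ol{G}}(E_{k-1})\bigr)^{-1}M\\
&=(I+\ol{G}E_k)^{-1}(I+\ol{G}E_{k-1})(I+KE_{k-1})^{-1}M .
\end{align*}
The matrix $Q_h:=[V\ \ YD_h^{-1}]$ is nonsingular, its inverse grows at most polynomially, and $Q_h=Q_\infty+O(1/h)$ for a constant matrix $Q_\infty$. By \eqref{scaled}, both $Q_h^{-1}E_kQ_h^{-H}$ and $Q_h^{-1}E_{k-1}Q_h^{-H}$ equal $h^{-1}(0\oplus\Psi)+O(h^{-2})$. Also $Q_h^HMQ_h^{-H}=M_0\oplus\Lambda e^{\partial^T/h}$, where $M_0$ is constant and $\rho(M_0)<1$. After this similarity, the first two factors of $\widehat{T}_{X_k}$ cancel up to $O(h^{-2})$, and
\[
Q_h^H\widehat{T}_{X_k}Q_h^{-H}=(M_0\oplus\Lambda)+h^{-1}M_1+O(h^{-2}),\qquad
M_1:=(0\oplus\Lambda\partial^T)-Q_\infty^HKQ_\infty(0\oplus\Psi\Lambda).
\]
Every unimodular eigenvalue $\lambda$ of $M_0\oplus\Lambda$ is semisimple. By first-order perturbation theory \cite[Chapter II, \S5.4]{kato}, the eigenvalues near $\lambda$ are $\lambda+\zeta/h+o(1/h)$, where $\zeta$ runs over the eigenvalues of the diagonal block of $M_1$ belonging to $\lambda$. By \eqref{chains}, this block is
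\[
\lambda\bigoplus_{a:\,\lambda_a=\lambda}\bigl(\partial_{d_a}^T-e_0e_0^T\Psi_{d_a}\bigr).
\]
The transpose of a summand of order $d$ is $\partial_d-\psi e_0^T$. By \eqref{psi}, its characteristic polynomial is
\[
z^d\bigl(1+e_0^T(zI-\partial_d)^{-1}\psi\bigr)=z^d+\sum_{i=0}^{d-1}\psi^{(i)}(0)z^{d-1-i}=\chi_d(z).
\]
If $\chi_d(z)=0$, some polynomial $f\ne0$ of degree less than $d$ satisfies $f'-f(0)\psi=zf$. Here $f(0)\ne0$, since otherwise $f'=zf$ and $f(0)=0$ would give $f=0$. Multiplying by $\ol{f}$ and integrating, we find
\[
2\,\mathrm{Re}\,z\int_{-1}^0|f|^2dt=-|f(0)|^2-|f(-1)|^2<0 .
\]
The other eigenvalues of $\widehat{T}_{X_k}$ tend to those of $M_0$, and $R_{X_k}\to R_{X_M}>0$. This proves (iv).

\medskip\noindent(v) Let $X_0\ge X_{\mathbb{P}}\in\mathcal{R}_\le\cap\mathbb{P}$, so that $X_0$ is admissible by Lemma~\ref{lem1}(iii). Put $\Sigma:=(X_M-X_{\mathbb{P}})^{1/2}$. For $0\le\tau\le1$, the matrix $X_M-\tau\Sigma^2\ge X_{\mathbb{P}}$ is admissible too, so $\det(I-\tau\Sigma W_k\Sigma)\ne0$ by Lemma~\ref{lem1}(ii). Hence $\Sigma W_k\Sigma<I$ for all $k$.

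This has two consequences. First, $\|\Sigma W_kp\|^2\le p^HW_kp$, and in the limit $\|\Sigma Wp\|^2\le p^HWp$ for $p\in\mathcal{V}$. Second, for $x\in\Ran\Sigma$ the sequence $W_k^{1/2}x$ is bounded. So is $W_k^{1/2}(I-P^H)x$, by Lemma~\ref{lem2}(ii). Lemma~\ref{lem3} then forces $P^Hx=0$, and thus $\Sigma P=0$.

To prove that $\Omega(X_0)$ is nonsingular, suppose that $(I+EW)p=Ev$ with $p\in\mathcal{V}$ and $v\in\mathcal{U}$. Put $\xi:=v-Wp$. Then $p=E\xi$ and $v^Hp=0$, so
\begin{equation}\label{neg}
\xi^H(X_0-X_{\mathbb{P}})\xi=\xi^Hp+\|\Sigma\xi\|^2=-p^HWp+\|\Sigma Wp\|^2\le0 .
\end{equation}
If $X_0>X_{\mathbb{P}}$, this gives $\xi=0$, and then $p=0$ and $v=0$.

If $X_0\in\mathcal{S}_\ge$, then $0\le E_1\le E$ and $X_0\in\mathbb{T}$ by Theorem~\ref{thmFC}. We take $X_{\mathbb{P}}=X_M$ in \eqref{neg} and get $p=E\xi=0$, so $v\in\mathcal{U}\cap\Ker E$. Let $x\in\Ker E$. Then $x^HE_1x=0$. As $\phi_G(\ol{E})\ge0$ has the same kernel as $\ol{E}$, \eqref{step} gives $\ol{E}Tx=0$. Hence $\ol{Tx}\in\Ker E$ and $T_{X_0}x=Tx$. Applying this twice gives $\widehat{T}_{X_0}x=Mx\in\Ker E$. So $\mathcal{U}\cap\Ker E$ is invariant under $\widehat{T}_{X_0}$, with only unimodular eigenvalues. Since $X_0\in\mathbb{T}$, this space is trivial, and $v=0$.

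Finally, $\det\Omega(X_0)$ and the countably many determinants in Lemma~\ref{lem1}(ii) are polynomials on the real space $\mathbb{H}_n$. None of them vanishes at $X_0=X_M+I$, so the union of their zero sets has measure zero.
\end{proof}

If $X_M\in\mathbb{T}$, then $\nu=0$, and parts (ii) and (v) replace the upper bound in Theorem~\ref{thmFC} by an exact limit. If $X_M\notin\mathbb{T}$, parts (iv) and (v) show that the convergence is sublinear for \emph{every} $X_0\in\mathcal{S}_\ge$. Part (v) also removes the need for a stabilizing feedback when choosing $X_0$. For instance, if $\mathbb{T}\ne\emptyset$, $R>0$ and $H\ge0$, then $0\in\mathcal{R}_\le\cap\mathbb{P}$ and any $X_0>0$ may be used, as in the standard case \cite{ng}.

\section{An example for the critical case}\label{sec4}

The following family displays all the alternatives in Theorem~\ref{thm3p1}.

\begin{example}\em
Let $n=m=2$, $B=R=I$ and $H=0$, and let $A$ be real and nonsingular with $\rho(A)=1$. Then $0\in\mathcal{R}_\le\cap\mathbb{P}$, and $I\in\mathbb{T}$ because $T_I=A/2$. So \eqref{ma} holds. For $X_0=I$,
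\begin{equation}\label{inv}
X_k^{-1}=A^{-k}(A^{-k})^T+\sum_{j=1}^kA^{-j}(A^{-j})^T .
\end{equation}
Since $A^{-1}$ has no eigenvalue in the open unit disk, $X_k\to0$. Hence $X_M=0$, $T=A$ and $G=I$.

\begin{enumerate}
\item[(a)] Let $A=\diag(a,1)$ with $0<a<1$. Then $W=\diag(\omega,0)$, where $\omega=1/(1-a^2)$, and
\[
X_0=\bb\alpha&\beta\\\ol{\beta}&\eta\eb\quad\text{gives}\quad\Omega(X_0)=\bb1+\omega\alpha&\beta\\\omega\ol{\beta}&\eta\eb .
\]
An admissible $X_0$ fails to converge to $X_M$ exactly when $\alpha=a^2-1$ and $\beta=0$. These conditions define a line in the four-dimensional space $\mathbb{H}_2$. Off this line, the convergence is at least linear exactly when $(1+\omega\alpha)\eta=\omega|\beta|^2$. The factor is then $a$ if $\beta\ne0$, and $a^2$ if $\beta=0\ne\alpha$. For all remaining admissible $X_0$ we have $X_k=\diag(0,1)/k+O(k^{-2})$.

\item[(b)] Let $A$ be a rotation through an angle that is not a multiple of $\pi$, and let $X_0=\diag(1,0)$. Then $r=1<\nu=2$ and $X_k=(A^k)^TX_0A^k/(k+1)$. The sequence $kX_k$ has no limit, so the nonsingularity assumption in (iv) cannot be dropped.

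\item[(c)] Let $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. Then $q=1$, $d_1=2$ and $w_1=[0\ \,1]^T/\sqrt2$, so $L=\diag(0,4)$. For $X_0=I$, inverting \eqref{inv} gives, entry by entry,
\[
X_k\sim\bb12/k^3&6/k^2\\6/k^2&4/k\eb .
\]
The eigenvalues of $X_k$ are asymptotic to $4/k$ and $3/k^3$, in agreement with (iv). Since $\chi_2(z)=z^2+4z+6$, the eigenvalues of $\widehat{T}_{X_k}$ are $1+(-4\pm2\sqrt2\,\mathrm{i})/k+o(1/k)$.
\end{enumerate}
\end{example}

\section{Concluding remarks}\label{sec5}

Under the assumptions \eqref{ma}, two integers describe the FPI for every admissible Hermitian initial matrix. The integer $\kappa(X_0)$ counts the eigenvalues of the error that stay away from zero. When it vanishes, $r(X_0)$ decides between convergence that is at least linear and convergence of exact order $1/k$. In the critical case, the generic leading term depends only on the equation, and a unimodular Jordan block of size $d$ enters it with weight $d^2$.

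The remainders in our expansions are not claimed to be uniform in $X_0$. We have also left aside equations for which \eqref{ma} fails, such as those whose solutions have an indefinite $R_X$. There the matrix $K$ need not be positive semidefinite, and Lemmas~\ref{lem2} and~\ref{lem3} would need a substitute.

\begin{thebibliography}{99}

\bibitem{blz} C.~I. Byrnes, A. Lindquist, Y. Zhou, On the nonlinear dynamics of fast filtering algorithms, SIAM J. Control Optim. 32 (1994) 744--789.

\bibitem{cw} F.~M. Callier, J. Winkin, Convergence of the time-invariant Riccati differential equation towards its strong solution for stabilizable systems, J. Math. Anal. Appl. 192 (1995) 230--257.

\bibitem{c} C.-Y. Chiang, On the existence of extremal solutions for the conjugate discrete-time Riccati equation, arXiv:2411.01546.

\bibitem{cf} C.-Y. Chiang, H.-Y. Fan, Inheritance properties of the conjugate discrete-time algebraic Riccati equation, arXiv:2212.01966.

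\bibitem{ng} G. De Nicolao, M. Gevers, Difference and differential Riccati equations: a note on the convergence to the strong solution, IEEE Trans. Automat. Control 37 (1992) 1055--1057.

\bibitem{sgg} C.~E. de Souza, M.~R. Gevers, G.~C. Goodwin, Riccati equations in optimal filtering of nonstabilizable systems having singular state transition matrices, IEEE Trans. Automat. Control 31 (1986) 831--838.

\bibitem{fc} H.-Y. Fan, C.-Y. Chiang, On the maximal solution of the conjugate discrete-time algebraic Riccati equation, Appl. Math. Lett. 135 (2023) 108438.

\bibitem{gr} U. Grenander, M. Rosenblatt, Statistical Analysis of Stationary Time Series, Wiley, 1957.

\bibitem{ksh} T. Kailath, A.~H. Sayed, B. Hassibi, Linear Estimation, Prentice Hall, 2000.

\bibitem{kato} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.

\bibitem{kls} Y.-C. Kuo, W.-W. Lin, S.-F. Shieh, Structure-preserving flows of symplectic matrix pairs, arXiv:1412.0786.

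\bibitem{pk} P. Park, T. Kailath, Convergence of the DRE solution to the ARE strong solution, IEEE Trans. Automat. Control 42 (1997) 573--578.

\bibitem{sh} M.~A. Shayman, Phase portrait of the matrix Riccati equation, SIAM J. Control Optim. 24 (1986) 1--65.

\bibitem{wz} A.-G. Wu, Y. Zhang, Complex Conjugate Matrix Equations for Systems and Control, Springer, 2017.

\bibitem{z} Y. Zhou, On the phase portrait of the fast filtering algorithms, ESAIM Control Optim. Calc. Var. 4 (1999) 609--630.

\end{thebibliography}

\end{document}
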